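# Optimal Allocation of Evaluation Effort for Weighted Kendall's τ

Claude

*Autonomous unpublished manuscript*

## Abstract

A limited evaluation budget must be divided among competing models. Zouhar et al. (2026) score the resulting ranking by Kendall's τ with rank weights ω, and show that sampling in proportion to √ω minimizes a variance proxy for this score. We find asymptotically optimal allocations for the expected score itself, among all adaptive policies, with shared test items and a finite or infinite benchmark. For $K$ models and a budget $K\ll B\ll K^3$, we determine the optimal error with its exact constant, allowing unknown and unequal noise levels. Under a common noise level, effort should be proportional to $\omega^{4/3}f^{2/3}$, where $f$ is the density of model qualities. On a finite benchmark this becomes a *half-or-all* rule: each model sees at most half of the items, or all of them. For fixed $K$ and $N$ items, we give the exact constant below $2N$ evaluations under common noise, and show that every further $2N$ evaluations gain a factor of order $\sqrt N$. In both regimes, √ω sampling can lose an arbitrarily large factor.

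## 1 Introduction

Evaluation campaigns usually care most about the order of the leading models. Zouhar et al. (2026) express this preference through a weighted Kendall's $\tau_\omega$, measured against the ranking on the full benchmark. Their main result (their Theorem 3) assumes independent Gaussian estimates with a common noise level. It shows that sample sizes proportional to $\sqrt{\omega_m}$ minimize $\sum_m\omega_m\operatorname{Var}(\hat\mu_m)$. They turn to this proxy because the ranking error appears intractable.

The proxy omits several features of the problem. Ranking errors involve pairs of nearby models, scores are correlated through shared items, and a finite benchmark can be exhausted. Moreover, an adaptive policy can look for near-ties, so an optimum among fixed proportions need not be an optimum among policies.

We account for all of these features, averaging over a general distribution of model qualities. Specifically, we:

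- determine the optimal expected $\tau_\omega$ for many models, with its exact constant, and attain it in two stages (Theorem 1),
- give the allocation in closed form when the noise level is common (Corollary 1),
- show that $K^3$ is the right budget threshold for this result (Theorem 2),
- treat a fixed number of models with arbitrary positive weights, including $1/\mathrm{rank}^2$ (Theorem 3),
- quantify the loss of √ω sampling (Section 5).

## 2 Related Work

**Adaptive model evaluation.** The rule of Zouhar et al. (2026) is a form of Neyman allocation, and their objective is due to Vigna (2015). Balkır et al. (2026) apply adaptive testing to model ranking. Basu Roy Chowdhury et al. (2026) combine sorting with sequential pairwise tests, and Goldberger and Rudi (2026) give a consistent top-$k$ policy based on a surrogate. A recent preprint (arXiv:2612.46254) studies the query cost of model selection on finite benchmarks. To our knowledge, the optimal expected $\tau_\omega$ under a fixed budget has not been determined.

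**Bayesian ranking and selection.** Chen et al. (2022) obtain asymptotically optimal designs for Kendall's τ with pairwise comparisons, under an indifference zone that excludes near-ties. Without such a zone, near-ties dominate the error, as is known for best-arm identification (Komiyama et al., 2021; Atsidakou et al., 2022; Huang et al., 2026). Our Theorem 3(a) adapts two ideas from this work: the two-stage exploration of Komiyama et al., and the reduction of Huang et al. to a sign problem with a locally flat prior. Hall and Miller (2010) analyze noisy rankings of many randomly drawn populations, without adaptive allocation.

Our main new step is the lower bound in Theorem 1. There each model is nearly tied with many others, so the problem does not reduce to one pair.

## 3 What Should an Allocation Optimize?

### 3.1 Problem statement

There are $K\ge2$ models, $N\le\infty$ items and a budget $B<KN$. A *policy* reveals at most $B$ scores $r_{x,m}$ and then outputs estimates $\hat\mu$. It may choose both the model and the item adaptively, and it may randomize.

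**Assumption 1: Shared items.** The scores are
$$r_{x,m}=q_m+d_x+\sigma_m\xi_{x,m},$$
where $d_x\sim\mathcal N(0,\sigma_d^2)$ and $\xi_{x,m}\sim\mathcal N(0,1)$ are independent of each other and of all $(q_m,\sigma_m)$. This is the additive model of Zouhar et al., with model-specific noise. Their Theorem 3 corresponds to $\sigma_d=0$, $\sigma_m\equiv\sigma$ and $N=\infty$.

**Assumption 2: Random models.** The pairs $(q_m,\sigma_m)$ are i.i.d. The noise level has law $\nu$ on a compact set $\mathcal S\subset(0,\infty)$. Given $\sigma_m=\sigma$, the quality $q_m$ has density $f(\cdot,\sigma)$. For some open interval $I$, the function $f$ is bounded, continuous and positive on $I\times\mathcal S$, and zero elsewhere.

Gaussian and uniform qualities are both covered. We write $F$ for the distribution function of $q_m$.

### 3.2 Objective

Up to a common shift, the full-benchmark mean is $\mu_m=q_m+\sigma_mN^{-1}\sum_x\xi_{x,m}$, with $\mu_m=q_m$ if $N=\infty$. Given positive rank weights $w_1,\dots,w_K$, let $\omega_m=w_{\mathrm{rank}_m}$, where the largest $\mu_m$ has rank 1.

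Ties in $\hat\mu$ can be broken at random without changing $\mathbb E\tau_\omega$. Let $D_{ij}$ be the event that $\hat\mu$ and $\mu$ order models $i$ and $j$ differently. The error of a policy is
$$\mathrm{Err}=\mathbb E[1-\tau_\omega(\hat\mu,\mu)]=\frac{2\sum_{i\ne j}\mathbb E[\omega_i\omega_j\mathbf 1_{D_{ij}}]}{\sum_{r\ne s}w_rw_s}.\tag{1}$$
We write $\mathrm{Err}^*$ for its infimum over all policies, and put $\bar n=B/K$ and $\varepsilon=\bar n^{-1/2}$.

## 4 Algorithms

### 4.1 Algorithm: Profile sampling

We first let the number of models grow. Take $w_r=w(r/K)$ for a continuous function $w:[0,1]\to(0,\infty)$, and suppose that $B/(KN)\to b\in[0,1)$. Put $\bar w=\int_0^1w$, and let $h(z)=w(1-F(z))$ be the weight at quality $z$.

A *profile* is a measurable function $a:I\times\mathcal S\to(0,\infty)$ with $ab\le1$. It prescribes $\bar n\,a(q_m,\sigma_m)$ evaluations for model $m$, and is *feasible* if $\mathbb E a(q_m,\sigma_m)\le1$. Define
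$$v_a(z,\sigma)=\sigma^2\Big(\frac1{a(z,\sigma)}-b\Big),\qquad d\Gamma=h(z)^2f(z,\sigma)f(z,\sigma')\,dz\,\nu(d\sigma)\,\nu(d\sigma'),$$
$$J(a)=\int\sqrt{v_a(z,\sigma)+v_a(z,\sigma')}\;d\Gamma,\qquad J^*=\inf_{a\text{ feasible}}J(a).$$
The measure $\Gamma$ is finite.

Let $n_m$ be the number of evaluations of model $m$. A sequence of policies *follows* $a$ if $n_m/\bar n-a(q_m,\sigma_m)\to0$ in probability for a uniformly random $m$.

> **Algorithm 1.** *Input:* a uniformly continuous $a:\mathbb R^2\to[a_-,a_+]\subset(0,1/b)$ with $\mathbb Ea<1$.
> 1. Evaluate $\lceil\sqrt K\rceil$ fixed *anchor* models on the first $\lfloor a_+\bar n\rfloor$ items. A *centered* score is a score minus the anchors' average on that item.
> 2. Evaluate every model on the first $\lfloor a_-\bar n\rfloor$ items. On these items, let $\hat q_m$ be its mean raw score and $\hat\sigma_m$ the standard deviation of its centered scores.
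> 3. Extend each model to the first $n_m=\lfloor\bar n\,a(\hat q_m,\hat\sigma_m)\rfloor$ items. If this would exceed the budget, return any ranking instead.
> 4. Rank the models by their mean centered score on these $n_m$ items.

**Theorem 1** (Optimal allocation for many models, proof in Appendix A): If $B/K\to\infty$ and $B/K^3\to0$, then
$$\sqrt{B/K}\;\mathrm{Err}^*\longrightarrow\sqrt{8/\pi}\;\frac{J^*}{\bar w^2}>0.$$
With a suitable profile, Algorithm 1 comes arbitrarily close to this limit. Any sequence of policies that follows a profile $a$ has $\liminf\sqrt{B/K}\,\mathrm{Err}\ge\sqrt{8/\pi}\,J(a)/\bar w^2$.

In this range, adaptivity is needed only to learn roughly how good and how noisy each model is. Reacting to individual near-ties gains nothing to first order.

**Corollary 1** (Closed form, proof in Appendix A): Let $\sigma_m\equiv\sigma$, and put $\Lambda(z)=h(z)^2f(z)$.

**(a) Four-thirds rule.** If $b=0$, the optimal profile is $a\propto h^{4/3}f^{2/3}$, and
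$$\mathrm{Err}^*\sim\frac{4\sigma}{\sqrt\pi\,\bar w^2}\Big(\int h^{4/3}f^{5/3}\Big)^{3/2}\sqrt{K/B}.$$

**(b) Half-or-all rule.** If $b>0$, let $y(z)=b\,a(z)$ be the fraction of the benchmark used at quality $z$. For some threshold $\lambda>0$, an optimal profile is given by
$$y=1\ \text{ if }\Lambda>\lambda,\qquad y<\tfrac12\ \text{ with }\ 16y^3(1-y)=(\Lambda/\lambda)^2\ \text{ if }\Lambda<\lambda,$$
and $y\in\{\frac12,1\}$ if $\Lambda=\lambda$. The threshold and the choice on $\{\Lambda=\lambda\}$ are set so that $\mathbb Ey(q_m)=b$.

The budget range in Theorem 1 cannot be extended past $K^3$.

**Theorem 2** (Budget threshold, proof in Appendix A): If $K\to\infty$ and $B/K^3\to\infty$, then $\sqrt{B/K}\,\mathrm{Err}^*\to0$.

### 4.2 Algorithm: Closest pairs

Now fix $K$ and any positive weights $w_1,\dots,w_K$. Near-ties are rare here, and the budget should go to those that occur. The following policy uses neither the weights nor the distribution of the models.

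> **Algorithm 2.** *Input:* integers $k$ and $n'\le n''$.
> 1. Evaluate every model on the first $n'$ items, and sort the models by these *pilot* means.
> 2. Select the $k$ adjacent pairs with the smallest pilot gaps. Extend their members to the first $n''$ items, and fix one member as a reference.
> 3. Score each extended model by the reference's pilot mean plus its own mean difference from the reference on the $n''$ items. Score the other models by their pilot means.

For a common noise level, define
$$\kappa_r=\binom K2\binom{K-2}{r-1}\int f^2(1-F)^{r-1}F^{K-1-r},\qquad C_w=\sqrt{\frac8\pi}\;\frac{\sum_{r<K}w_rw_{r+1}\kappa_r}{\sum_{r<s}w_rw_s}.$$

**Theorem 3** (Optimal allocation for few models, proof in Appendix A): Let $B\to\infty$ and $B/N\to\beta\in[0,K)$.

**(a)** If $\sigma_m\equiv\sigma$ and $\beta<2$, then $\mathrm{Err}^*\sim C_w\,\sigma\sqrt{4/B-2/N}$.

**(b)** If $\beta>0$ is not an even integer, then $\mathrm{Err}^*=\Theta\big(N^{-\lceil\beta/2\rceil/2}\big)$.

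Algorithm 2 attains both (a) and (b).

**(c)** Let $\sigma_m\equiv\sigma$. Suppose that, after a fixed warm-up, a policy samples the model of current rank $r$ with probability $p_r$, where $p_1\ge\dots\ge p_K$ and $\beta p_1<1$. Whatever its final estimator,
$$\mathrm{Err}\ge(1-o(1))\,C_w\,\sigma\sqrt{\frac4{(p_1+p_2)B}-\frac2N}.$$

## 5 Comparison with Weighted Sampling

The following comparisons are consequences of the theorems. All use a common noise level.

**Weights $1/\mathrm{rank}^2$.** For fixed $K$, the √ω sampler has $p_r=1/(rH_K)$, where $H_K$ is the harmonic number. Take $N=\infty$, as in the theorem of Zouhar et al. By Theorem 3(a) and (c), the sampler asymptotically needs at least $2H_K/3$ times the optimal budget. This factor is about $2.4$ for 20 models and is unbounded in $K$.

On a finite benchmark the rates themselves differ. With 20 models and $B=3N$, the sampler has error $\Omega(N^{-1/2})$, while the optimum is $\Theta(N^{-1})$.

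**Many models.** Take uniform qualities and $b=0$ in Theorem 1. The error of a policy that follows the √ω profile exceeds the optimum by an asymptotic factor of at least
$$\frac{(\int w^{1/2})^{1/2}\int w^{7/4}}{(\int w^{4/3})^{3/2}}.$$
As $t_0\to0$, this is $\Theta(t_0^{-1/4})$ for $w(t)=(t+t_0)^{-1}$, and $\Theta(\sqrt{\log(1/t_0)})$ for $w(t)=(t+t_0)^{-2}$.

**Constant weights.** Here the proxy recommends uniform allocation. With uniform qualities and $b>1/2$, Corollary 1 instead evaluates a band containing a fraction $2b-1$ of the models fully, and the rest on half of the items. Uniform allocation loses a factor $1/(2\sqrt{b(1-b)})$, which is $5/3$ at $b=0.9$.

## 6 Conclusion

The expected weighted Kendall's τ can be optimized without a variance proxy. With many close competitors, a two-stage allocation is optimal to first order among all policies. With few competitors, effort should go to near-ties, wherever they occur in the ranking.

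**Recommendations:** Run a pilot and count how many models lie within one standard error of a typical model. If there are many, the results support profile sampling. If there are usually none, they support concentrating on the closest pairs.

## Limitations

Our results are asymptotic, assume Gaussian noise, and average over model qualities. The profile in Algorithm 1 depends on the distribution of qualities and noise levels. Theorem 1 requires weights that vary continuously with relative rank, so the exact weights $1/\mathrm{rank}^2$ are covered only for fixed $K$. We do not determine the constant at $B\asymp K^3$, the constants in Theorem 3(b), or the rates at positive even $\beta$. We ran no experiments.

## A Proofs

We write $\varphi_t$ for the $\mathcal N(0,t)$ density and $\Phi$ for the standard normal distribution function. Constants $C$ do not depend on $B$, $N$ or the policy, nor on $K$ when it grows.

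### Lemmas for many models

The *residuals* of model $m$ are the numbers $r_{x,m}-d_x$.

**Lemma 1** (Brownian representation): There are independent standard Brownian motions $W_m$, independent of all qualities, noise levels and benchmark means, with the following property. If $Z_m(t)=\mu_m/\varepsilon+W_m(t)$, then the mean of the first $n$ residuals of model $m$ is
$$\varepsilon Z_m\big(\sigma_m^2(\bar n/n-\bar n/N)\big).$$

Suppose further that a policy knows all $d_x$ and $\sigma_m$, takes each model's items in order, and ends with counts $n_m\ge1$ and history $\mathcal H$. Put $u_m=\sigma_m^2(\bar n/n_m-\bar n/N)$ and $Y_m=Z_m(u_m)$. Given $\mathcal H$, the paths $(Z_m(t))_{t\le u_m}$ are independent. For $t<u_m$, the conditional density of $Z_m(t)$ is
$$y\mapsto\varphi_{u_m-t}(y-Y_m)\,\frac{f_t(\varepsilon y,\sigma_m)}{f_{u_m}(\varepsilon Y_m,\sigma_m)},\tag{2}$$
where $f_t(\cdot,\sigma)$ is $f(\cdot,\sigma)$ convolved with $\mathcal N(0,\sigma^2/N+\varepsilon^2t)$.

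**Proof**: Given $(q_m,\sigma_m)$, the differences between the prefix means and $\mu_m$ are centered, jointly Gaussian with $\mu_m$, and uncorrelated with it. Their covariance at lengths $n,n'$ is $\sigma_m^2(1/\max(n,n')-1/N)$. This gives the representation.

The final counts are determined by observed values and independent randomness, and all observed values of $Z_m$ are at times at least $u_m$. The Markov property and Bayes' rule then give the conditional independence and (2). ■

Note that $f_t\le\|f\|_\infty$. Also $f_t\to f$ uniformly on compact subsets of $I\times\mathcal S$, uniformly for bounded $t$.

Fix $T<\infty$. For a pair $i\ne j$, put $\Delta=(\mu_i-\mu_j)/\varepsilon$ and $M=\sup_{[0,T]}|W_i|+\sup_{[0,T]}|W_j|$. Then $|Z_i(s)-Z_j(t)|\ge|\Delta|-M$ for all $s,t\le T$, including random times.

**Lemma 2** (Negligible pair terms): Suppose that $|X|\le e(\Delta,W_i,W_j)$, where the function $e$ may depend on $B$ and satisfies $e(x,W_i,W_j)\le C\exp(-(|x|-M)_+^2/C)$. Then
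$$\mathbb E|X|\le\varepsilon\|f\|_\infty\int\mathbb E\,e(x,W_i,W_j)\,dx=O(\varepsilon).$$
If also $e\to0$ pointwise, then $\mathbb E|X|=o(\varepsilon)$, and we call $X$ *negligible*.

**Proof**: The variable $\Delta$ is independent of $(W_i,W_j)$ and has density at most $\varepsilon\|f\|_\infty$. The envelope integrates over $x$ to $O(1+M)$, which has finite mean. Dominated convergence gives the last claim. ■

**Lemma 3** (Counting neighbors): Let $\varepsilon\to0$ and $K\varepsilon\to\infty$. Fix $s,t\in[0,T]$, $\eta>0$, and a continuous $\theta$ with compact support in $I\times\mathcal S^2$. Then, in $L^1$,
$$\frac1{K\varepsilon}\sum_{j:j\ne i}\theta(\mu_i,\sigma_i,\sigma_j)\,\varphi_\eta(Z_i(s)-Z_j(t))-\int\theta(\mu_i,\sigma_i,\sigma')f(\mu_i,\sigma')\,\nu(d\sigma')\longrightarrow0.$$

**Proof**: Given $\sigma_i$ and $Z_i$, the summands are i.i.d. Their second moment is $O(\varepsilon)$, and their mean is
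$$\varepsilon\int\theta(\mu_i,\sigma_i,\sigma')f_{t+\eta}(\mu_i+\varepsilon W_i(s),\sigma')\,\nu(d\sigma').$$
The normalized sum therefore has conditional variance $O(1/(K\varepsilon))$. Its conditional mean approaches the stated integral by the convergence of $f_{t+\eta}$. ■

Lemma 3 involves no policy. Since the convergence is in $L^1$, it survives multiplication by any indicator that a policy defines.

For the next lemma, let $g(V,x)=\Phi(-|x|/\sqrt V)$, with $g(0,x)=0$. This is the least probability of guessing the sign of an $\mathcal N(x,V)$ variable wrongly. Let $g_\eta(V,\cdot)=g(V,\cdot)*\varphi_\eta$ and $\psi(t)=(2\pi t)^{-1/2}$.

**Lemma 4** (Decomposition of the inversion probability): For $\eta>0$ and $u,v\in[0,T]$,
$$\begin{aligned}g_\eta(u+v,x)={}&\int_0^u\psi(s)\varphi_{\eta+u+v-s}(x)\,ds+\int_0^v\psi(t)\varphi_{\eta+u+v-t}(x)\,dt\\&-\int_0^u\!\!\int_0^v|\psi'(s+t)|\,\varphi_{\eta+u+v-s-t}(x)\,dt\,ds+P(u,v,x).\end{aligned}$$
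Here $P$ is bounded, and every matrix $[P(u_i,u_j,y_i-y_j)]_{i,j}$ is positive semidefinite. Moreover,
$$\int_0^u\psi+\int_0^v\psi-\int_0^u\!\!\int_0^v|\psi'(s+t)|\,dt\,ds=\sqrt{2(u+v)/\pi}.\tag{3}$$

**Proof**: We start from the classical last-exit formula
$$g(V,x)=\int_0^V\psi(t)\varphi_{V-t}(x)\,dt.$$
It holds because both sides have Laplace transform $e^{-|x|\sqrt{2p}}/(2p)$ in $V$.

Take the Fourier transform in $x$ at frequency $\alpha$, and put $\lambda=\alpha^2/2$. The transform of $g_\eta(V,\cdot)$ is $e^{-\lambda(\eta+V)}L(V)$, where $L(V)=\int_0^V\psi(t)e^{\lambda t}dt$. We have
$$L(u+v)=L(u)+L(v)+\int_0^u\!\!\int_0^v(\psi'+\lambda\psi)(s+t)\,e^{\lambda(s+t)}\,dt\,ds.$$
The double integral converges because $(s+t)^{-3/2}$ is integrable near the origin. Setting $\lambda=0$ gives (3).

Now multiply by $e^{-\lambda(\eta+u+v)}$ and invert the transform. The terms $L(u)$, $L(v)$ and $\psi'=-|\psi'|$ give the three displayed integrals. The remainder is
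$$P(u,v,x)=\frac1{2\pi}\int e^{\mathrm i\alpha x}\lambda e^{-\lambda\eta}\int_0^u\!\!\int_0^v\psi(s+t)\,e^{-\lambda(u-s)-\lambda(v-t)}\,dt\,ds\,d\alpha,$$
which is bounded. Substituting $\psi(s+t)=\frac1{2\pi}\int e^{-(s+t)\zeta^2/2}d\zeta$ gives, for real $c_i$,
$$\sum_{i,j}c_ic_jP(u_i,u_j,y_i-y_j)=\iint\frac{\lambda e^{-\lambda\eta}}{4\pi^2}\Big|\sum_jc_je^{\mathrm i\alpha y_j}\int_0^{u_j}e^{-\lambda(u_j-s)-s\zeta^2/2}ds\Big|^2d\zeta\,d\alpha\ge0.\quad■$$

### Theorem 1 (Optimal allocation for many models)

The hypotheses say that $\varepsilon\to0$ and $K\varepsilon\to\infty$. In particular, both $\varepsilon^2$ and $1/K$ are $o(\varepsilon)$. Put
$$\mathcal L=\frac1{K^2\varepsilon}\sum_{i\ne j}\mathbb E[\omega_i\omega_j\mathbf 1_{D_{ij}}].$$
By (1), $\mathrm{Err}/\varepsilon\sim2\mathcal L/\bar w^2$. We must show that the optimal $\mathcal L$ tends to $\sqrt{2/\pi}\,J^*$.

The distribution function of $\mu_m$ converges uniformly to $F$. So the Dvoretzky–Kiefer–Wolfowitz inequality, with deviation $K^{-1/4}$, gives
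$$\max_m|\omega_m-h(\mu_m)|=o(1)\quad\text{with probability }1-o(\varepsilon).\tag{4}$$

**Proof of the lower bound**: Tell the policy all $d_x$ and $\sigma_m$. A model's unseen residuals are exchangeable, and $\mu_m$ is symmetric in its residuals. We may therefore assume that items are taken in order.

Fix $\delta\in(0,1)$. When the policy ends, bring every model up to at least $\lceil\delta\bar n\rceil$ evaluations. In the notation of Lemma 1, we then have $u_m\le T:=(\max\mathcal S)^2/\delta$ and $\sum_mn_m\le(1+\delta+o(1))B$.

Pass to a subsequence that realizes $\liminf\mathcal L$ and on which the law of $(\mu_m,\sigma_m,u_m)$, for a uniformly random $m$, converges weakly to some $\Pi$. The first two coordinates of $\Pi$ have the law of $(q_m,\sigma_m)$.

*Step 1: Gaussian posteriors.* Let $\chi:\mathbb R\to[0,1]$ be continuous with compact support in $I$. Put $c=\chi h$ and $c_m=c(\varepsilon Y_m)$.

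On $\{c_m>0\}$, the ratio in (2) is bounded, and it tends to 1 uniformly for bounded $|y-Y_m|$. Hence, uniformly on this event and in $t\le u_m$:

> (∗) The conditional law of $Z_m(t)$ is at most $C$ times $\mathcal N(Y_m,u_m-t)$, and is within $o(1)$ of it in total variation.

Apply (∗) at $t=0$. If $c_ic_j>0$, every output satisfies
$$\mathbb P(D_{ij}\mid\mathcal H)\ge\big(g(u_i+u_j,Y_i-Y_j)-o(1)\big)_+.$$
The shortfall $\min(g,o(1))$ is negligible. Also $|\varepsilon Y_m-\mu_m|\le\varepsilon M$ for $m=i,j$. With (4), this gives $\omega_i\omega_j\ge(1-o(1))c_ic_j$ outside an event of probability $o(\varepsilon)$. Therefore
$$\mathcal L\ge\frac1{K^2\varepsilon}\sum_{i\ne j}\mathbb E[c_ic_j\,g(u_i+u_j,Y_i-Y_j)]-o(1).$$

*Step 2: Smoothing.* Let $\eta\in(0,1]$. By Lemma 2, replacing $g$ with $g_\eta$ changes the normalized sum by at most
$$\rho(\eta)=\|w\|_\infty^2\|f\|_\infty\int\mathbb E\sup_{s,t\le T}|g-g_\eta|\big(s+t,\,x+W_i(s)-W_j(t)\big)\,dx.$$
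For $x\ne0$, the arguments range over a compact set that avoids $(0,0)$, the only discontinuity of $g$. So the supremum tends to zero as $\eta\to0$. The envelope in Lemma 2 holds uniformly in $\eta\le1$, and thus $\rho(\eta)\to0$.

*Step 3: Removing the semidefinite part.* Apply Lemma 4. Positive semidefiniteness gives
$$\sum_{i\ne j}c_ic_jP(u_i,u_j,Y_i-Y_j)\ge-CK=-o(K^2\varepsilon).$$

For the other terms, let $s\le u_i$, $t\le u_j$ and $c_ic_j>0$. By (∗), the difference between
$$\varphi_{\eta+u_i+u_j-s-t}(Y_i-Y_j)\quad\text{and}\quad\mathbb E[\varphi_\eta(Z_i(s)-Z_j(t))\mid\mathcal H]$$
is $o(1)$, and is also at most $C$ times the first quantity. It is therefore negligible, uniformly in $s,t$. We obtain
$$\mathcal L\ge2\int_0^T\psi(s)A(s)\,ds-\int_0^T\!\!\int_0^T|\psi'(s+t)|A(s,t)\,dt\,ds-\rho(\eta)-o(1),\tag{5}$$
where
$$\begin{aligned}A(s)&=\frac1{K^2\varepsilon}\sum_{i\ne j}\mathbb E\big[c_ic_j\mathbf 1_{u_i>s}\,\varphi_\eta(Z_i(s)-Z_j(0))\big],\\A(s,t)&=\frac1{K^2\varepsilon}\sum_{i\ne j}\mathbb E\big[c_ic_j\mathbf 1_{u_i>s}\mathbf 1_{u_j>t}\,\varphi_\eta(Z_i(s)-Z_j(t))\big].\end{aligned}$$
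Both are uniformly bounded by Lemma 2.

*Step 4: Counting.* Let $Q(z,\sigma,s)=\Pi(u>s\mid z,\sigma)$ and $d\Gamma_\chi=\chi(z)^2d\Gamma$. Exclude the countably many $s,t$ that are atoms of $u$ under $\Pi$.

By uniform continuity, replacing $c_ic_j$ with $c(\mu_i)^2$ in $A(s)$ and $A(s,t)$ has negligible cost. Lemma 3 and weak convergence then give
$$A(s)\to\int Q(z,\sigma,s)\,d\Gamma_\chi.$$

For $A(s,t)$, take any continuous $\theta:\mathbb R\times\mathcal S^2\to[0,1]$, evaluated at $(\mu_i,\sigma_i,\sigma_j)$, and use
$$\mathbf 1_{u_i>s}\mathbf 1_{u_j>t}\le\theta\,\mathbf 1_{u_i>s}+(1-\theta)\,\mathbf 1_{u_j>t}.$$
In the second term, replace $\mu_i$ with $\mu_j$ inside $c^2(1-\theta)$, again at negligible cost. Apply Lemma 3, summing over $j$ in the first term and over $i$ in the second. This yields
$$\limsup A(s,t)\le\int\big[\theta\,Q(z,\sigma,s)+(1-\theta)\,Q(z,\sigma',t)\big]\,d\Gamma_\chi.$$
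Continuous $\theta$ approximate any indicator in $L^1(\Gamma_\chi)$. Hence
$$\limsup A(s,t)\le\int\min\{Q(z,\sigma,s),Q(z,\sigma',t)\}\,d\Gamma_\chi.$$

*Step 5: Quantile coupling.* Let $v_U(z,\sigma)$ be the $U$-quantile of $\Pi(du\mid z,\sigma)$. For a uniform $U\in(0,1)$, we have $Q(z,\sigma,s)=\mathbb P(v_U(z,\sigma)>s)$. The minimum in Step 4 equals $\mathbb P(v_U(z,\sigma)>s,\ v_U(z,\sigma')>t)$.

Insert these limits into (5), using Fatou's lemma, and apply (3). Then let $\eta\to0$ and $\chi\uparrow\mathbf 1_I$. Since $\Pi$ depends on neither, we get
$$\liminf\mathcal L\ge\sqrt{\frac2\pi}\int_0^1\!\!\int\sqrt{v_U(z,\sigma)+v_U(z,\sigma')}\,d\Gamma\,dU=\sqrt{\frac2\pi}\int_0^1J(a_U)\,dU,\tag{6}$$
where $a_U=(v_U/\sigma^2+b)^{-1}$.

If the policies follow $a$, then $a_U=\max(a,\delta)$. Letting $\delta\to0$ proves the last claim of the theorem by monotone convergence.

*Step 6: The budget.* We have $n_m/\bar n=(u_m/\sigma_m^2+\bar n/N)^{-1}$. Lower semicontinuity therefore gives $\int_0^1\mathbb Ea_U\,dU\le1+\delta$. In particular, $a_U$ is finite almost everywhere.

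To remove $U$, note that this cost and the last integral in (6) both have the form $\iint\phi(z,U)\,dz\,dU$ with $\phi$ integrable. Writing $\{\cdot\}$ for the fractional part, as $\ell\to\infty$ we have
$$\int\phi(z,\{\ell z+\zeta\})\,dz\to\iint\phi\quad\text{in }L^1(d\zeta)\text{ on }[0,1].$$
This is clear for continuous $\phi$ of compact support, and it extends by density because the map is an $L^1$ contraction.

So for some $\ell$ and $\zeta$, the profile $a(z,\sigma)=a_{\{\ell z+\zeta\}}(z,\sigma)$ has $\mathbb Ea\le1+2\delta$ and $J(a)\le\int J(a_U)\,dU+\delta$. The profile $a/(1+2\delta)$ is feasible, and its variance function is $(1+2\delta)v_a+2\delta b\sigma^2$. Thus
$$J^*\le\sqrt{1+2\delta}\,J(a)+O(\sqrt\delta).$$
Combining this with (6) and letting $\delta\to0$ gives $\liminf\mathcal L\ge\sqrt{2/\pi}\,J^*$.

Finally, $J^*>0$. Indeed, fix $a_0\in(1,1/b)$. A feasible profile is at most $a_0$ with probability at least $1-1/a_0$, and $v_a$ is bounded away from zero there. The $(z,\sigma)$-marginal of $\Gamma$ has a positive density with respect to the law of $(q_m,\sigma_m)$, so such sets have $\Gamma$-measure bounded away from zero. ■

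**Proof of the upper bound**: Given a feasible $a$ and a small $\delta>0$, clip $a$ to $[\delta,1/\delta]$ and divide by $1+2\delta$. The new profile has mean below 1 and values in a compact subset of $(0,1/b)$. Its $J$-value is at most $\sqrt{1+2\delta}\,J(a)+O(\sqrt\delta)$.

Next approximate it almost everywhere by uniformly continuous functions with the same bounds. By dominated convergence, valid inputs of Algorithm 1 come arbitrarily close to $J^*$. Fix such an input $a$. It suffices to show that $\limsup\mathcal L\le\sqrt{2/\pi}\,J(a)$.

*The budget.* For a small $\eta>0$, call model $m$ *good* if
$$|\hat q_m-q_m|+|\mu_m-q_m|+|\hat\sigma_m-\sigma_m|\le\eta.$$
Given the qualities and noise levels, its centered scores are i.i.d. Gaussian with variance $\sigma_m^2+O(K^{-1/2})$. By Chebyshev's inequality, it fails to be good with probability $O(\varepsilon^2)$.

By Markov's inequality, the fraction of models that are not good is at most $\eta$, except with probability $O(\varepsilon^2)$. The average of $a(q_m,\sigma_m)$ is at most $\mathbb Ea+\eta$, except with probability $O(1/K)$. The anchors cost $o(B)$. For small $\eta$, step 3 therefore fits the budget with probability $1-o(\varepsilon)$.

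*The error.* By Lemma 1, the final score of model $m$ is, up to a common shift,
$$\mu_m+\varepsilon W_m(\sigma_m^2t_m)-\varepsilon\bar W(t_m),\qquad t_m=\bar n/n_m-\bar n/N.$$
Here $\bar W(t)$ is the average of $W_l(\sigma_l^2t)$ over the anchors $l$. The $t_m$ lie in a fixed bounded interval, on which $\mathbb E\sup|\bar W|^2=O(K^{-1/2})$.

An inversion with $|\mu_i-\mu_j|>\eta$ has probability $O(\varepsilon^2)$. So suppose that $|\mu_i-\mu_j|\le\eta$, that both models are good, and that (4) holds. For some $\rho'$ tending to zero with $\eta$, and all large $B$:

- $\sigma_m^2t_m$ is within $\rho'$ of $v_a(\mu_i,\sigma_m)$ for $m=i,j$,
- $\omega_i\omega_j\le h(\mu_i)^2+\rho'$.

The difference of the two scores, divided by $\varepsilon$, is then within $R$ of $\Delta+G$, where
$$G=W_i(v_a(\mu_i,\sigma_i))-W_j(v_a(\mu_i,\sigma_j)).$$
Here $R$ is $2\sup|\bar W|$ plus the moduli of continuity of $W_i$ and $W_j$ at scale $\rho'$ on a fixed bounded interval.

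An inversion forces $\Delta$ to lie within $R$ of the interval between $0$ and $-G$. Neither $G$ nor $R$ depends on $\mu_j$. Integrating over $\mu_j$ first gives
$$\frac{\mathbb E[\omega_i\omega_j\mathbf 1_{D_{ij}}]}\varepsilon\le\mathbb E\Big[h(\mu_i)^2\Big|\int_0^{-G}f_0(\mu_i-\varepsilon x,\sigma_j)\,dx\Big|\Big]+C(\mathbb ER+\rho')+o(1),$$
uniformly over pairs, with $C$ independent of $\eta$. Since $\mathbb E|\mathcal N(0,V)|=\sqrt{2V/\pi}$, the first term tends to $\sqrt{2/\pi}\,J(a)$ by dominated convergence. Let $B\to\infty$ and then $\eta\to0$. ■

### Corollary 1 (Closed form)

**Proof**: Here $J(a)=\sqrt2\,\sigma\,\mathbb E[\Lambda\sqrt{1/a-b}]$, with all functions evaluated at $q_m$.

For $b=0$, Hölder's inequality gives
$$\mathbb E\Lambda^{2/3}\le\big(\mathbb E[\Lambda a^{-1/2}]\big)^{2/3}(\mathbb Ea)^{1/3},$$
with equality for $a\propto\Lambda^{2/3}$. This proves (a).

For $b>0$, we minimize $\mathbb E[\Lambda\Psi(y)]$ subject to $\mathbb Ey\le b$, where $\Psi(y)=\sqrt{1/y-1}$. Since $4y(1-y)\le1$, we have $\Psi(y)\ge2(1-y)$, with equality exactly at $y=\frac12$ and $y=1$. On $(0,\frac12]$, the function $\Psi$ is strictly convex, with
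$$\Psi'(y)=-\tfrac12y^{-3/2}(1-y)^{-1/2},\qquad\Psi'(\tfrac12)=-2.$$
The convex envelope of $\Psi$ is therefore $\Psi$ on $(0,\frac12]$ and $2(1-y)$ on $[\frac12,1]$. It follows that the values in (b) minimize $\Lambda\Psi(y)+2\lambda y$ pointwise.

As $\lambda$ increases from $0$ to $\infty$, $\mathbb Ey$ decreases from 1 to 0. A jump occurs only where $\mathbb P(\Lambda=\lambda)>0$. Since $q_m$ has no atoms, splitting this set between $\frac12$ and $1$ fills the jump. So some choice has $\mathbb Ey=b$, and it is optimal by Lagrangian sufficiency. ■

### Theorem 2 (Budget threshold)

**Proof**: Now $K\varepsilon\to0$. Fix $R>1$ and consider the following policy.

Evaluate every model on the first $\lfloor\bar n/2\rfloor$ items, and *link* two models if their pilot means differ by at most $R\varepsilon$. If more than $K/(2R)$ models have a link, return the pilot order. Otherwise, extend the linked models to the first $n''=\min(N,\lfloor R\bar n\rfloor)$ items. Keep the connected components in pilot order, and sort each component by the new means. The total cost is at most $B$.

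For a pair $i,j$, let $\varepsilon G'$ and $\varepsilon G''$ be the errors of its mean difference on the pilot items and on the first $n''$ items. Item difficulties cancel in both. Given the noise levels, these errors are independent of $\Delta$, whose density is $O(\varepsilon)$. Also $\operatorname{Var}G'=O(1)$ and $\operatorname{Var}G''=O(1/R)$.

An inversion requires one of three events.

1. The pilot order is wrong and the pair is not linked. This has probability $O(\varepsilon\,\mathbb E(|G'|-R)_+)=O(\varepsilon/R)$.
2. The order on $n''$ items is wrong. This has probability $O(\varepsilon/\sqrt R)$.
3. The pilot order is wrong and too many models have links. Given the residuals of $i$ and $j$, the expected number of links involving other models is $O(K^2R\varepsilon)=o(K)$. By Markov's inequality, this event has probability $o(\varepsilon)$.

Hence $\limsup\mathrm{Err}^*/\varepsilon=O(R^{-1/2})$, and $R$ is arbitrary. ■

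### Theorem 3 (Optimal allocation for few models)

Now $K$ is fixed. Put $\gamma=B^{-2/5}$, so that $\gamma^2=o(B^{-1/2})$, and let $\bar\Omega=\binom K2^{-1}\sum_rw_rw_{r+1}\kappa_r$. The next lemma extends the flat-prior reduction of Huang et al. (2026) to rank weights and finite benchmarks.

**Lemma 5** (One pair): Let $\sigma_m\equiv\sigma$, $B'\asymp B$ and $\limsup B'/N<2$. Put $V=\sigma^2(4/B'-2/N)$. If models $i$ and $j$ together receive at most $B'$ evaluations, then
$$\mathbb E[\omega_i\omega_j\mathbf 1_{D_{ij}}]\ge(1-o(1))\,\bar\Omega\sqrt{2V/\pi}.$$
Ordering the two models by their means on the first $\lfloor B'/2\rfloor$ items gives asymptotic equality.

**Proof**: Let $z=(q_i+q_j)/2$ and $\theta=q_i-q_j$. Put $\Omega=w_rw_{r+1}$, where $r-1$ of the other qualities exceed $z$. Then $\int f(z)^2\,\mathbb E[\Omega\mid z]\,dz=\bar\Omega$.

If $|\theta|\le\gamma$ and $\omega_i\omega_j\ne\Omega$, then another quality lies within $2\gamma$ of $z$, or some $|\mu_m-q_m|$ exceeds $\gamma/2$. This joint event has probability $O(\gamma^2)$. On $|\theta|\le\gamma$, the density of $(z,\theta)$ is at least $\inf_{|y-z|\le\gamma}f(y)^2$, which increases to $f(z)^2$.

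Reveal $z$, all $d_x$, and everything about the other models. It now suffices to show that every resulting decision rule satisfies
$$\int_{-\gamma}^\gamma\mathbb P_\theta(D_{ij})\,d\theta\ge(1-o(1))\sqrt{2V/\pi}.\tag{7}$$

Given $\theta$, the $2N$ numbers $r_{x,i}-d_x-z$ and $z+d_x-r_{x,j}$ are i.i.d. $\mathcal N(\theta/2,\sigma^2)$. Twice their average is $\mu_i-\mu_j$. By exchangeability, an observer who sees a fixed set of $B'$ of them can simulate the policy.

Let $Y$ be twice this observer's sample mean. Under Lebesgue measure on $\theta$, the variable $Y$ is also Lebesgue distributed. Given the observations, $\theta\sim\mathcal N(Y,4\sigma^2/B')$, and $\mu_i-\mu_j$ is Gaussian with mean $Y$ and variance
$$\Big(1-\frac{B'}{2N}\Big)^2\,4\sigma^2\Big(\frac1{B'}+\frac1{2N-B'}\Big)=V.$$
The set $\{|Y|\le\gamma/2,\ |\theta|>\gamma\}$ has superpolynomially small measure. So the left side of (7) is at least
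$$\int_{-\gamma/2}^{\gamma/2}g(V,y)\,dy-o(B^{-1/2}).$$
Since $V\asymp1/B$ and $\int g(V,y)\,dy=\sqrt{2V/\pi}$, this proves (7).

For the equality, the observed difference is $\mu_i-\mu_j+G$, where $G\sim\mathcal N(0,(1+o(1))V)$ is independent of $\mu$. An inversion occurs exactly when $\mu_j$ lies between $\mu_i$ and $\mu_i+G$. Integrate over $\mu_j$ and apply dominated convergence. ■

**Proof of (a)**: The lower bound follows from (1) and Lemma 5 with $B'=B$.

For the upper bound, run Algorithm 2 with $k=1$, $n'=\lfloor B^{9/10}\rfloor$ and $n''=\lfloor(B-Kn')/2\rfloor$. Outside an event of probability $O(\gamma^2)$, both of the following hold:

- at most one pair has $|q_i-q_j|\le\gamma$,
- all pairwise mean differences on $n'$, $n''$ and $N$ items are within $\gamma/8$ of the corresponding quality differences.

The final score differences are then within $\gamma/4$ of the quality differences. So an inverted pair has $|q_i-q_j|\le\gamma/4$, and it has the smallest pilot gap. It is therefore the selected pair, which is ordered by its means on $n''$ items. The equality case of Lemma 5, with $B'=2n''\sim B$, completes the proof. ■

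**Proof of (b)**: Let $k=\lfloor\beta/2\rfloor$, so that $2k<\beta<2k+2$.

*Upper bound.* Run Algorithm 2 with this $k$, with $n''=N$, and with $n'=\lfloor(B-2kN)/K\rfloor\asymp N$. Let $e_m$ be the pilot mean of the residuals minus $\mu_m$, and put $e^*=\max_m|e_m|$. Given the noise levels, $e^*$ is independent of $\mu$, and $\mathbb E(e^*)^{k+1}=O(N^{-(k+1)/2})$.

Up to a common shift, an unextended model has score $\mu_m+e_m$, and an extended one has score $\mu_m+e_{\mathrm{ref}}$. An inverted pair must therefore contain an unextended model and have a true gap of at most $2e^*$. Its pilot gap is then at most $4e^*$.

It follows that some unselected adjacent pair has a pilot gap of at most $4e^*$, and hence so do all $k$ selected pairs. These $k+1$ pairs form a forest on the models, and each has a true gap of at most $6e^*$. For a fixed forest, this has conditional probability at most $(12\|f\|_\infty e^*)^{k+1}$, as we see by integrating out leaves one at a time. Summing over the finitely many forests gives $\mathrm{Err}=O(N^{-(k+1)/2})$.

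*Lower bound.* If $K\ge2k+2$, fix $k+1$ disjoint pairs of models. Otherwise $K=2k+1\ge3$, and we fix $k-1$ pairs and one triple, all disjoint. In both cases the groups contain $\ell>\beta$ models in total. With probability $\Omega(N^{-(k+1)/2})$, the qualities within each group differ by at most $N^{-1/2}$.

Condition on such qualities, and reveal all $q_m$, $\sigma_m$ and $d_x$. For $i,j$ in the same group, $\mathbb E(\mu_i-\mu_j)^2=O(1/N)$. By the Jensen and Markov inequalities, with probability at least $\frac12$ the conditional means of all these differences, given the final history, are $O(N^{-1/2})$.

Some model $i$ in the groups has at most $B/\ell$ evaluations, and so has $\Omega(N)$ unseen scores. Let $j$ be another member of its group. Given the history, $\mu_i-\mu_j$ is Gaussian with variance $\Omega(1/N)$. Both signs thus have probability bounded away from zero, whatever the policy outputs. Each inversion contributes at least a constant to $1-\tau_\omega$, so $\mathrm{Err}=\Omega(N^{-(k+1)/2})$. ■

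**Proof of (c)**: Fix a small $\delta>0$. Until some model is exhausted, each step after the warm-up selects a given model with probability at most $p_1$, and a member of a given pair with probability at most $p_1+p_2$.

By the Azuma–Hoeffding inequality, except with exponentially small probability, no model is exhausted and no pair receives more than $B'=\lceil(p_1+p_2+\delta)B\rceil$ evaluations. For each pair, apply Lemma 5 to the policy stopped just before that pair would exceed $B'$. Sum over pairs and let $\delta\to0$. ■
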